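# A law of the iterated logarithm in the number of change-points for $U$-statistics under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact size of the degenerate part of the multiple change-point $U$-process of Ngatchou-Wandji, Elharfaoui and Harel (2025). As in their work, the observations are stationary and absolutely regular with a geometric rate, and the kernel has bounded moments of order $2+\delta$. The maximum of the degenerate part over all segmentations with at most $k$ change-points is $(\Lambda/2+o(1))\,n^{-1/2}\log\log k$ in $L^1$ as $k\to\infty$, uniformly in $n>k$. Here $\Lambda$ is a long-run operator norm. When all segmentations are allowed, the same holds almost surely. For independent observations and a non-constant degenerate kernel, we also give a lower bound for the detection rate of the Kolmogorov–Smirnov type test. If $k\to\infty$, its power is asymptotically equal to its level against local changes that preserve the pooled law and have size at most a small multiple of $(n^{-1}\log\log k)^{1/2}$. This order is sharp.

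## 1 Introduction

A change-point test decides whether the law of a series stays the same over the period of observation. When several changes are possible, one compares the segments of a trial segmentation and maximizes over segmentations. The number of changes is seldom known, so it matters how such a maximum behaves when many changes are allowed.

For tests based on $U$-statistics, the limit theory for one change in independent data goes back to Csörgő and Horváth (1988). Dehling et al. (2015) and Ngatchou-Wandji et al. (2022) treat weakly dependent data. Račkauskas and Wendler (2020) consider a changed segment, Dehling et al. (2022) weighted statistics, and Dehling et al. (2026) fixed and local alternatives. These works involve a bounded number of trial change-points, and show that the degenerate term of the Hoeffding decomposition is negligible. Giraudo (2026) does the same for one-sample $U$-processes under nearly optimal conditions.

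Our starting point is Ngatchou-Wandji et al. (2025). To a segmentation $\pi=(I_1,\dots,I_{k+1})$ of $\{1,\dots,n\}$ they attach
$$\mathcal Z_n(\pi)=n^{-3/2}\sum_{l=1}^k\sum_{i\in I_l}\sum_{j\in I_{l+1}}\{h(X_i,X_j)-\theta\},$$
where $h$ is a kernel and $\theta$ is its mean under the product law. Only adjacent segments are compared. For fixed $k$ and a non-degenerate kernel, they study the null distribution and the local power. The main step is that the degenerate part of $\mathcal Z_n$ tends to zero uniformly in $\pi$, and their estimate for it is $O_P(n^{-1/6})$.

We show how far this step can be improved. Under the same mixing and moment assumptions, the degenerate part is $O_P(n^{-1/2})$ for fixed $k$. As $k\to\infty$, at any speed, its maximum is $(\Lambda/2+o_P(1))\,n^{-1/2}\log\log k$. For a degenerate kernel this maximum is the test statistic itself. In that case, for independent data, we show that power against root-$n$ alternatives with the same pooled law is lost entirely once $k\to\infty$, even with exact critical values.

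The closest earlier results concern the square variation. Following Taylor (1972) and Qian (1998), Lewko and Lewko (2015) prove that
$$\max_\pi\sum_{I\in\pi}\Big(\sum_{i\in I}X_i\Big)^2\sim2\sigma^2n\log\log n\quad\text{almost surely},$$
for centered iid variables with variance $\sigma^2$ and $2+\delta$ moments, the maximum being over all partitions. This bounds our statistic when $h(x,y)=xy$ and the data are iid. It does not cover general kernels, dependence, or a limit on the number of segments. We borrow from this line of work the use of shifted dyadic windows and of coverings by exceptional intervals.

For a single degenerate $U$-statistic, the law of the iterated logarithm is studied by Dehling (1989) and Giné et al. (2001), and Dehling and Wendler (2010) give almost sure bounds under dependence. Approximation by kernels of finite rank is standard in that literature. Our result on power uses the perturbation method of Chatterjee (2019) and the classical second moment method for mixtures.

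Section 2 gives the notation and assumptions. Section 3 states the results, Section 4 computes $\Lambda$ in examples, and Section 5 concludes. The proofs are in the last section.

## 2 Definitions and assumptions

Let $(X_i)_{i\in\mathbb Z}$ be real random variables with common law $F$, and let $h:\mathbb R^2\to\mathbb R$ be measurable. No symmetry or continuity is required. We assume the following.

- **(A1)** The sequence is strictly stationary and absolutely regular, with coefficients $\beta(m)=O(\tau^m)$ for some $0<\tau<1$.
- **(A2)** For some $\delta>0$, both $\sup_{i<j}\mathbb E|h(X_i,X_j)|^{2+\delta}$ and $\iint|h|^{2+\delta}dF\,dF$ are finite.

Put $\theta=\iint h\,dF\,dF$ and
$$h_1(x)=\int h(x,y)dF(y)-\theta,\qquad h_2(y)=\int h(x,y)dF(x)-\theta,$$
$$g(x,y)=\Pi h(x,y)=h(x,y)-h_1(x)-h_2(y)-\theta .$$

Intervals are sets of consecutive integers, and $I<J$ means that $I$ lies to the left of $J$. A partition $\pi$ of an interval into *blocks* $I_1<\dots<I_{j+1}$ has $j$ *cuts*. For a kernel $u$ define
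$$G_u(I,J)=\sum_{i\in I}\sum_{i'\in J}u(X_i,X_{i'}),\qquad G_u(\pi)=\sum_{l=1}^jG_u(I_l,I_{l+1}).$$
The terms of the last sum are the *links* of $\pi$. We write $G=G_g$.

Let $\mathcal P_{n,k}$ be the set of partitions of $(0,n]$ with at most $k$ cuts. Set
$$M_{n,k}=\max_{\pi\in\mathcal P_{n,k}}|G(\pi)|,\qquad L_k=\log\log(k+15).$$
The linear part of $\mathcal Z_n$ is
$$\mathcal L_n(\pi)=n^{-3/2}\sum_l\Big\{|I_{l+1}|\sum_{i\in I_l}h_1(X_i)+|I_l|\sum_{i\in I_{l+1}}h_2(X_i)\Big\},$$
so that
$$\max_{\pi\in\mathcal P_{n,k}}|\mathcal Z_n(\pi)-\mathcal L_n(\pi)|=n^{-3/2}M_{n,k}.\tag{1}$$

Let $(X_i')$ be an independent copy of $(X_i)$. For bounded functions $\psi,\psi'$ with mean zero under $F$, put
$$\sigma^2(\psi)=\sum_{i\in\mathbb Z}\mathbb E[\psi(X_0)\psi(X_i)],\qquad\langle u;\psi,\psi'\rangle=\sum_{i,j\in\mathbb Z}\mathbb E[u(X_i,X_j')\psi(X_0)\psi'(X_0')],$$
$$\Lambda(u)=\sup\{|\langle u;\psi,\psi'\rangle|:\sigma(\psi)\le1,\ \sigma(\psi')\le1\},\qquad\Lambda=\Lambda(g).$$

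**Remark 1.** Lemma 6 shows that $\Lambda$ is finite. For independent observations, $\langle g;\psi,\psi'\rangle=\iint g(x,y)\psi(x)\psi'(y)dF(x)dF(y)$. Then $\Lambda$ is the norm of the integral operator with kernel $g$ on $L^2(F)$, and it is positive unless $g=0$ almost everywhere.

We now define the local alternatives. Fix $\nu\ge1$ and $0=t_0<\dots<t_{\nu+1}=1$, and put $d_l=t_l-t_{l-1}$. Fix bounded functions $\psi_1,\dots,\psi_{\nu+1}$ with
$$\int\psi_l\,dF=0,\qquad\int\psi_l^2\,dF\le1,\qquad\sum_ld_l\psi_l=0 .$$
The last condition says that the pooled law remains $F$, up to rounding. Let $0\le\gamma_n=o(\sqrt n)$.

- $\mathcal H_0$: the $X_i$ are independent with law $F$.
- $\mathcal H_{1,n}$: the $X_i$ are independent, and $X_i$ has $F$-density $1+\gamma_nn^{-1/2}\psi_l$ for $[nt_{l-1}]<i\le[nt_l]$.

We write $\mathbb P_0$ and $\mathbb P_1$ for the two laws, and set $\Delta=\sum_{l=1}^\nu d_ld_{l+1}\langle g;\psi_l,\psi_{l+1}\rangle$.

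## 3 Asymptotics

### 3.1 Results for general kernels

**Theorem 1.** *Assume (A1)–(A2).*

*(i) For every $\varepsilon>0$ there is a constant $C$ such that, for all $n,k\ge1$,*
$$\mathbb E\big(M_{n,k}-(\Lambda/2+\varepsilon)nL_k\big)_+\le Cn .$$

*(ii) One has*
$$\lim_{k\to\infty}\ \sup_{n>k}\ \mathbb E\left|\frac{M_{n,k}}{n\log\log k}-\frac\Lambda2\right|=0 .$$

**Proof** - See Appendix.

**Theorem 2.** *Assume (A1)–(A2). Then, almost surely,*
$$\lim_{n\to\infty}\frac{M_{n,n-1}}{n\log\log n}=\frac\Lambda2 .$$

**Proof** - See Appendix.

**Remark 2.** By (1), the linearization error is $O_P(n^{-1/2}L_k)$ uniformly in $k$. When $\Lambda>0$, part (ii) is a matching lower bound. Theorem 2 gives a limit, whereas the law for a single $U$-statistic gives only an upper limit.

### 3.2 Results for degenerate kernels

If $h_1=h_2=0$, then $n^{-3/2}M_{n,k}=\max_\pi|\mathcal Z_n(\pi)|$ is the Kolmogorov–Smirnov type statistic, with the true centering $\theta$. Fix $0<\alpha<1$. By *the test* we mean the one that rejects when $M_{n,k}$ exceeds its $(1-\alpha)$-quantile under $\mathcal H_0$.

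**Theorem 3.** *Consider the independent observations of $\mathcal H_0$ and $\mathcal H_{1,n}$. Assume $\iint|h|^{2+\delta}dF\,dF<\infty$ and $\Lambda>0$. There is $\kappa>0$, depending only on $h$ and $F$, such that the following holds whenever $n>k=k_n\to\infty$.*

*(i) If $\gamma_n^2\le\kappa L_k$, then*
$$\sup_{z\in\mathbb R}|\mathbb P_1(M_{n,k}\le z)-\mathbb P_0(M_{n,k}\le z)|\longrightarrow0 .$$
*Thus, for any choice of critical values, the power minus the level tends to zero.*

*(ii) If $\liminf\gamma_n^2|\Delta|/L_k>\Lambda/2$, the power of the test tends to one.*

*In contrast, if $k\ge\nu$ is fixed and $\Delta\ne0$, the power tends to one for every $\gamma_n\to\infty$.*

**Proof** - See Appendix.

**Remark 3.** Alternatives with $\Delta\neq0$ exist whenever $\Lambda>0$. Take $\nu=2$, $a=d_1\psi_1$ and $b=d_2\psi_2$. Then $\Delta=\langle g;a,b\rangle-\langle g;b,a\rangle-\langle g;b,b\rangle$. If this always vanished, the bilinear form would be both antisymmetric and symmetric, hence zero. So the order $(L_k/n)^{1/2}$ in (i) is sharp.

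Ngatchou-Wandji et al. (2025) maximize over exactly $k$ cuts. Let $M^=_{n,k}$ be the corresponding maximum of $|G|$.

**Corollary 4.** *Let $k\to\infty$ with $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Under (A1)–(A2), $M^=_{n,k}/(nL_k)\to\Lambda/2$ in $L^1$. Under the assumptions of Theorem 3, its part (i) holds for $M^=_{n,k}$, and so does its part (ii) when $\gamma_n^2=O(L_k)$.*

**Proof** - See Appendix.

## 4 Practical considerations

For $h(x,y)=x-y$ one has $g=0$, and the linearization is exact.

For the Wilcoxon kernel $h(x,y)=\mathbf 1(x<y)$ and iid continuous observations, we may take $F$ uniform on $[0,1]$. Then $g(x,y)=\frac12-\{y-x\}$ almost everywhere, where $\{\cdot\}$ is the fractional part. This convolution kernel has Fourier coefficients of modulus $1/(2\pi|j|)$, $j\neq0$. Hence $\Lambda=1/(2\pi)$, and as $n>k\to\infty$,
$$\max_{\mathcal P_{n,k}}|\mathcal Z_n-\mathcal L_n|=(1+o_P(1))\frac{\log\log k}{4\pi\sqrt n}.$$

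For a stationary AR(1) series $X_i=\rho X_{i-1}+\omega\varepsilon_i$ with standard Gaussian noise, the kernel $h(x,y)=xy$ is degenerate. By Lemma 6 and truncation, $\Lambda$ is the long-run variance $\omega^2/(1-\rho)^2$.

The factor $L_k$ grows very slowly: it is below 3 for $k\le10^8$. The results identify orders and constants, and are not meant as numerical approximations of critical values.

## 5 Concluding remarks

Under (A1)–(A2), the degenerate part stays negligible on the scale of the linear part, however many change-points are allowed. When the degenerate part is the whole statistic and the data are independent, letting $k\to\infty$ multiplies the detectable size of a change by a factor of order $\sqrt{\log\log k}$.

We have not determined the best constant $\kappa$ in Theorem 3. That theorem does not cover dependent data or an estimated centering.

## 6 Appendix: Proofs of the results

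### 6.1 Some useful results

We use the following known facts, enlarging the probability space when needed.

**(R1)** (Berbee, 1979.) Given random vectors $V,V'$, there is a copy of $V$ that is independent of $V'$ and differs from $V$ with probability $\beta(\sigma(V),\sigma(V'))$. By iteration, $t$ stretches of $(X_i)$ at mutual distances at least $q$ coincide with independent copies outside an event of probability at most $t\beta(q)$.

**(R2)** (Bonami's inequality; de la Peña and Giné, 1999.) For independent random signs and $s\ge2$, $\|\sum\epsilon_a\epsilon'_bc_{ab}\|_s\le s(\sum c_{ab}^2)^{1/2}$.

**(R3)** (Azuma, 1967.) If $f-\mathbb Ef$ is a sum of $t$ martingale differences bounded by $a$, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2ta^2/2}$ for all real $\lambda$. Hence $\|f-\mathbb Ef\|_s\le Ca\sqrt{st}$ for $s\ge1$.

**(R4)** (Gaussian concentration; Boucheron et al., 2013.) If $\Xi$ is the supremum of a separable centered Gaussian family with variances at most one, and $\mathbb E\Xi<\infty$, then $\mathbb P(\Xi>\mathbb E\Xi+y)\le e^{-y^2/2}$ for $y>0$.

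**(R5)** (Zhai, 2018, Theorem 1.1.) A sum of $t$ iid centered vectors in $\mathbb R^d$, each of norm at most $a$, can be coupled with a Gaussian vector of the same covariance with $L^2$ error at most $5\sqrt d\,a(1+\log t)$.

**(R6)** (Yokoyama, 1980.) Under (A1), $\|\sum_{i=1}^m\phi(X_i)\|_4\le C\sqrt m$ for bounded centered $\phi$.

### 6.2 Preliminaries

Put $p=2+\delta/2$. Write $|u|_s$ for the norm of $L^s(F\otimes F)$, and
$$[u]_s=\max\Big\{|u|_s,\ \sup_{i<j}\|u(X_i,X_j)\|_s\Big\}.$$
The projection $\Pi$ multiplies each of these norms, and the supremum norm, by at most 4. Call $u$ *admissible* if $[u]_{2+\delta}<\infty$ and both its marginal integrals vanish $F$-almost everywhere. The kernel $g$ is admissible.

Constants $C,c>0$ may change from line to line. They may depend on the law of the sequence, the kernel and fixed auxiliary parameters, but not on $n,k,m,s$ or $\lambda$.

For intervals $A,A'$, set
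$$G_u^*(A,A')=\max\{|G_u(I,J)|:I\subset A,\ J\subset A',\ I<J\},\qquad G_u^*(A)=G_u^*(A,A),$$
an empty maximum being zero. We often use the following observation.

**(S)** Among the pairs $(i,j)$ counted in $G(\pi)$, those with both indices in an interval $D$ are the pairs counted by the trace of $\pi$ on $D$. Those with $i\le t<j$ form at most two rectangles, whose sides lie in the block containing $t$ and its two neighbours.

**Lemma 5.** *There is $C_1$, depending only on $\delta$ and $\beta(\cdot)$, such that for admissible $u$ and intervals $I<J$,*
$$\|G_u(I,J)\|_2\le C_1[u]_p\sqrt{|I||J|},\qquad\Big\|\sum_{i\in I,\,j\in J}u(X_i,X_j')\Big\|_2\le C_1|u|_p\sqrt{|I||J|}.$$
*The second bound holds for arbitrary intervals $I,J$.*

**Proof** - The argument is that of Yoshihara (1976). Take $i,i'\in I$ and $j,j'\in J$, and put $t=\max(|i-i'|,|j-j'|)$. If $t=i'-i>0$, use (R1) to replace $X_i$ by a copy independent of the other three variables. The product $u(X_i,X_j)u(X_{i'},X_{j'})$ then has mean zero. By Hölder's inequality its original mean is at most $2[u]_p^2\beta(t)^{1-2/p}$ in absolute value.

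The other cases with $t>0$ are symmetric, and for $t=0$ the mean is at most $[u]_p^2$. Each value of $t$ arises from at most $(8t+1)|I||J|$ quadruples, which gives the first bound. For the second, the same proof applies, and every argument of $u$ has law $F\otimes F$. $\square$

A kernel has *finite rank* if it is of the form $\phi(x)^\top\Gamma\phi(y)$, where $\Gamma$ is a matrix and $\phi:\mathbb R\to\mathbb R^d$ is bounded and centered. We then denote by $\Sigma$ the long-run covariance matrix of $\phi(X_i)$, and put $\Gamma_0=\Sigma^{1/2}\Gamma\Sigma^{1/2}$.

**Lemma 6.** *On admissible kernels, $\Lambda(\cdot)$ is a seminorm and $\Lambda(u)\le C_1|u|_p$. For a kernel of finite rank it equals the operator norm $\|\Gamma_0\|$. One can write $g=g_0+g'$ with $g_0$ of finite rank, $g'$ admissible and $|g'|_p$ arbitrarily small.*

**Proof** - The coupling used above shows that the series defining $\langle u;\psi,\psi'\rangle$ converges absolutely. By stationarity its sum is
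$$\lim_{m\to\infty}m^{-2}\,\mathbb E\Big[\sum_{i,j=1}^mu(X_i,X_j')\sum_{i=1}^m\psi(X_i)\sum_{j=1}^m\psi'(X_j')\Big].$$
Lemma 5 and the Cauchy–Schwarz inequality bound this by $C_1|u|_p\sigma(\psi)\sigma(\psi')$. The seminorm property follows from linearity in $u$.

For finite rank, $\langle u;\psi,\psi'\rangle=v(\psi)^\top\Gamma v(\psi')$, where $v(\psi)=\sum_i\mathbb E[\phi(X_i)\psi(X_0)]$. The set $\{v(\psi):\sigma(\psi)\le1\}$ is the image of the unit ball under $\Sigma^{1/2}$. One inclusion follows from $e^\top v(\psi)\le|\Sigma^{1/2}e|\,\sigma(\psi)$, and the other from the choice $\psi=e^\top\phi$.

Finally, approximate $g$ in $L^p(F\otimes F)$ by a linear combination of indicators of rectangles, and apply $\Pi$. $\square$

The next lemma gives exponential tails up to a polynomial error. Its leading term involves only the product law, so it is small for the kernel $g'$ of Lemma 6.

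**Lemma 7.** *Let $u$ be admissible, let $D$ be an interval of length $m$, and let $A,A'\subset D$ be intervals. Then*
$$\|G_u^*(A,A')\|_2\le C\big(\sqrt{|A||A'|}+m^{1-c}\big),\tag{2}$$
$$\mathbb E\big(G_u^*(D)-C_0|u|_p\,m\lambda\big)_+\le Cm(e^{-\lambda}+m^{-c}),\qquad\lambda\ge1,\tag{3}$$
*where $C_0$ does not depend on $u$.*

**Proof** - Put $K=m^{1/20}$, $u'=\Pi(u\mathbf 1_{|u|\le K})$ and $u''=\Pi(u\mathbf 1_{|u|>K})$. Then $G_u=G_{u'}+G_{u''}$ almost surely, and
$$|u'|\le4K,\qquad|u'|_p\le4|u|_p,\qquad[u'']_p\le CK^{-\delta/(2p)}.$$
We first show that for $I<J$ in $D$ and $40\le s\le40+\log m$,
$$\|G_{u'}(I,J)\|_s\le C_2s|u|_p\sqrt{|I||J|}+Cm^{0.85},\tag{4}$$
with $C_2$ independent of $u$.

Let $q=\lceil\log^3(2m)\rceil$. The pairs formed by the last $q$ points of $I$ and the first $q$ points of $J$ contribute at most $4Kq^2$. The other pairs form at most two rectangles, each with sides at distance at least $q$. Cut these sides into pieces of length $q$, the last one possibly shorter, and sort the pieces by parity. This gives at most eight sums, each involving pieces at mutual distances at least $q$.

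In each sum, use (R1) to replace the pieces by independent ones. The cost in $L^s$ is at most $8Km^2(m\beta(q))^{1/s}\le C$. The sum becomes $\sum V_{ab}$, where $V_{ab}$ depends on the $a$-th left piece and the $b$-th right piece. It is centered in each of them and bounded by $4Kq^2$.

Put $Q=\sum V_{ab}^2$. Two symmetrizations and (R2) give $\|\sum V_{ab}\|_s\le4s\|Q\|_{s/2}^{1/2}$. By Lemma 5, $\mathbb EQ\le16C_1^2|u|_p^2|I||J|$. There are at most $m$ pieces, and changing one alters $Q$ by at most $16mK^2q^4$. So (R3) gives
$$\|Q-\mathbb EQ\|_{s/2}\le C\sqrt s\,m^{3/2}K^2q^4 .$$
Since $s^{5/4}m^{3/4}Kq^2\le Cm^{0.85}$, (4) follows.

Next consider the dyadic subintervals of $A$, counted from its left end. At most $|A|2^{-a}$ of them have length $2^a$. Every subinterval of $A$ is a disjoint union of dyadic ones, at most two of each length. The same holds for $A'$. Hence, for any kernel $v$,
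$$G_v^*(A,A')\le4\sum_{a,b}\max\{|G_v(I,J)|:I<J\text{ dyadic},\ |I|=2^a,\ |J|=2^b\}.$$

For $v=u''$, bound each maximum by the $\ell^2$ norm of its terms. Lemma 5 gives
$$\|G^*_{u''}(A,A')\|_2\le C[u'']_p\,m\log^2(2m)\le Cm^{1-c}.$$
For $v=u'$, use the $\ell^s$ norm, which multiplies (4) by at most $(|A||A'|2^{-a-b})^{1/s}\le m^{1/20}$. The first terms then form a geometric series in $a$ and $b$. Thus $Y=G^*_{u'}(A,A')$ satisfies
$$\|Y\|_s\le C_3s|u|_p\sqrt{|A||A'|}+Cm^{0.95},$$
with $C_3$ independent of $u$.

Taking $s=40$ proves (2). For (3), take $A=A'=D$ and $s=40+\min(\lambda,\log m)\le41\lambda$. Then
$$\mathbb E(Y-e^2\|Y\|_s)_+\le e^{2-2s}\|Y\|_s\le Cme^{-s},$$
and (3) holds with $C_0=41e^2C_3$. $\square$

**Lemma 8.** *Let $g_0$ have finite rank. For every $m$ there is a standard Brownian motion $W$ in $\mathbb R^d$ such that, with $W((a,b])=W_b-W_a$,*
$$\mathbb E\max_{I<J\text{ in }(0,m]}\big|G_{g_0}(I,J)-W(I)^\top\Gamma_0W(J)\big|\le Cm^{39/40}.$$

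**Proof** - Put $S_j=\sum_{i=1}^j\phi(X_i)$. Since $G_{g_0}(I,J)=S(I)^\top\Gamma S(J)$, it suffices to obtain
$$\Big\|\max_{j\le m}|S_j-\Sigma^{1/2}W_j|\Big\|_2\le Cm^{19/40}.\tag{5}$$
We may assume $m=t^{10}$ for an integer $t\ge2$. Divide $(0,m]$ into $t$ sections of length $t^9$, and each section into $t^6$ cells of length $t^3$. Discard the last $t$ points of each cell. By summability of the covariances, this costs $Ct^{7/2}$ per section in $L^2$. By (R1), the remaining cell sums may be taken iid at a total cost $O(1)$.

These sums are bounded by $Ct^3$ and have covariance $t^3\Sigma+O(t)$. By (R5), their sum over a section is within $Ct^3\log t$ in $L^2$ of a Gaussian vector with covariance $t^9\Sigma+O(t^7)$. That vector is within $Ct^{7/2}$ of one with covariance $t^9\Sigma$, because $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ for positive semidefinite matrices.

Make these couplings independently for the sections, and realize the Gaussian vectors as increments of $\Sigma^{1/2}W$. The maximal error at the ends of the sections is at most $Ct^{9/2}$ in $L^2$. By (R6) and dyadic decomposition, the oscillations of $S$ and $W$ within one section have $L^4$ norm at most $Ct^{9/2}$. Their maximum over the $t$ sections therefore has norm at most $Ct^{19/4}$. This proves (5). $\square$

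Fix $\varepsilon>0$ and an integer $r\ge2$. For an interval $D$ and $\lambda\ge0$, define
$$\mathcal E_\lambda(D)=\max\big(|G(\pi)|-(\Lambda/2+\varepsilon)|H|\lambda\big)_+ .$$
The maximum is over intervals $H\subset D$ with $|H|\ge|D|/4$, and over partitions $\pi$ of $H$ into at most $r$ blocks. By (2),
$$\|\mathcal E_\lambda(D)\|_2\le r\|G^*(D)\|_2\le C|D|.\tag{6}$$

**Lemma 9.** *If $|D|=m$ and $\lambda\ge1$, then $\mathbb E\,\mathcal E_\lambda(D)\le Cm(e^{-\lambda}+m^{-c})$.*

**Proof** - By Lemma 6, write $g=g_0+g'$ with $4rC_0|g'|_p\le\varepsilon/3$ and $\Lambda_0:=\Lambda(g_0)\le\Lambda+\varepsilon/3$. For $H$ and $\pi$ as above,
$$|G_{g'}(\pi)|\le\varepsilon|H|\lambda/3+r\big(G^*_{g'}(D)-C_0|g'|_pm\lambda\big)_+ ,$$
and (3) controls the last term.

By Lemma 8, we may replace $G_{g_0}(\pi)$ by its Brownian version at an expected cost $Cm^{39/40}$. Each link joins a block of odd index to a block of even index. Therefore
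$$\Big|\sum_lW(I_l)^\top\Gamma_0W(I_{l+1})\Big|\le\Lambda_0\sum_{l\text{ odd}}|W(I_l)|\sum_{l\text{ even}}|W(I_l)|\le\frac{\Lambda_0}4|H|\,\Xi^2,$$
where $\Xi=\max_{H,\pi}|H|^{-1/2}\sum_l|W(I_l)|$.

The variable $\Xi$ is the supremum of the standard Gaussian variables $|H|^{-1/2}\sum_le_l^\top W(I_l)$, where the $e_l$ are unit vectors. Since $|H|\ge m/4$, we have $\mathbb E\Xi\le Cr$ uniformly in $m$. By (R4), for every $\varepsilon'>0$,
$$\mathbb E\big(\Xi^2-(2+\varepsilon')\lambda\big)_+\le Ce^{-\lambda}.$$
It remains to choose $\varepsilon'$ with $\Lambda_0(2+\varepsilon')/4\le\Lambda/2+2\varepsilon/3$. $\square$

### 6.3 Proof of Theorem 1

**Upper bound.** For $m=2,4,8,\dots$ with $m<4n$, let $\mathcal W_m$ be the family of *windows* $(am/2,\,am/2+m]$, where $a$ is an integer with $0\le am/2<n$. It has at most $6n/m$ members. Every interval of $(0,n]$ of length at most $m/2$ lies in one of them. By (2),
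$$\Big\|\max_{D\in\mathcal W_m}G^*(D)\Big\|_2\le C\sqrt{nm}.\tag{7}$$

Let $\pi\in\mathcal P_{n,k}$. For each residue modulo $r$, delete the links whose index has that residue. This splits $\pi$ into groups of at most $r$ blocks. Each link survives for exactly $r-1$ residues. So, for some residue,
$$|G(\pi)|\le\frac r{r-1}\sum_{\text{groups }\pi'}|G(\pi')|.$$

To a group covering the interval $H$, assign a window $D\supset H$ of length $m$, where $m/4<|H|\le m/2$. Each window is assigned to at most three groups. Let $m_0$ be the largest power of two not exceeding $n/k^2$. The groups with $m\le m_0$ contain at most $k$ links in all. Hence, for every $\lambda\ge0$,
$$\frac{r-1}rM_{n,k}\le\Big(\frac\Lambda2+\varepsilon\Big)n\lambda+3\sum_{n/k^2<m<4n}\ \sum_{D\in\mathcal W_m}\mathcal E_\lambda(D)+k\max_{D\in\mathcal W_{m_0}}G^*(D).\tag{8}$$
The last term is absent if $n/k^2<2$. By (7), its $L^2$ norm is at most $Cn$.

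The outer sum has at most $2\log_2k+3$ terms. For $\lambda=L_k$, Lemma 9 bounds the mean of the double sum by
$$Cn\sum_m\Big(\frac1{\log(k+15)}+m^{-c}\Big)\le Cn .$$
Since $r$ and $\varepsilon$ are arbitrary, (i) follows. Taking $\lambda=0$ in (8) and using (6), we also get
$$\|M_{n,k}\|_2\le Cn\log(2k).\tag{9}$$

**Lower bound.** Let $n>k\to\infty$ and $L=L_k$. Put $M^+_{n,k}=\max_{\mathcal P_{n,k}}G\ge0$. We show that
$$M^+_{n,k}\ge(\Lambda/2-o_P(1))\,nL.\tag{10}$$
Together with (i), this gives (ii). By Lemma 6, and by (i) applied to $g'$, it suffices to treat $g$ of finite rank.

Take $W$ from Lemma 8 with $m=n$, and unit vectors $e,f$ with $e^\top\Gamma_0f=\Lambda$. Fix $0<\varepsilon<1$ and put
$$\rho=\sqrt{(1-\varepsilon)L},\qquad R=2\lceil L^2\rceil,\qquad N=\Big\lfloor\frac{\log k}{100\log R}\Big\rfloor=e^{L-o(L)}.$$
Then $R^N\le k^{1/100}$. Let $n'\sim n$ be the largest multiple of $2R^N$ not exceeding $n$. For $0\le j\le N$, divide $(0,n']$ into $R^j$ equal intervals, said to be of level $j$.

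For such an interval $H$, with halves $H^-<H^+$, put
$$\zeta(H)=(|H|/2)^{-1/2}\big(W(H^-),W(H^+)\big)\in\mathbb R^{2d}.$$
Call $H$ *good* if $|\zeta(H)-\rho(e,f)|\le2$. In that case,
$$W(H^-)^\top\Gamma_0W(H^+)\ge\tfrac12\Lambda|H|(\rho^2-4\rho-4).\tag{11}$$

Fix $i\in(0,n']$, and let $H_0\supset\dots\supset H_N$ be the intervals containing $i$. For $j<N$, write $\zeta(H_j)=\zeta_j'+\zeta_j''$, where $\zeta_j''$ is the contribution of $W(H_{j+1})$. The coordinates of $\zeta_j''$ have variance at most $2/R\le L^{-2}$. Hence
$$\mathbb P\big(\max_j|\zeta_j''|>1\big)\le CNe^{-L^2/4}\to0 .$$

The vectors $\zeta_j'$ depend on the disjoint sets $H_j\setminus H_{j+1}$, so they are independent. Their coordinates are independent centered Gaussian variables with variances in $[1-L^{-2},1]$. For large $k$,
$$\mathbb P\big(|\zeta_j'-\rho(e,f)|\le1\big)\ge c\exp\Big(-\frac{(\sqrt2\rho+1)^2}{2(1-L^{-2})}\Big)\ge e^{-(1-\varepsilon/2)L}.$$
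Since $Ne^{-(1-\varepsilon/2)L}\to\infty$, the point $i$ lies in a good interval with probability tending to one, uniformly in $i$. The maximal good intervals are disjoint and number at most $k^{1/100}$. By Markov's inequality, their total length is $n-o_P(n)$.

Split each maximal good interval into four blocks: its first point, the rest of its left half, its right half without the last point, and its last point. Make each remaining stretch of $(0,n]$ a single block. This partition has at most $5k^{1/100}\le k$ cuts.

Every link other than the central ones involves a singleton. By (5), these links are $O_P(\sqrt n)$, uniformly. The same bound holds for the effect of removing the end points from the central links. So, by Lemma 8, the value of $G$ differs from the sum of the left sides of (11) by $O_P(k^{1/100}n^{39/40})=o_P(n)$. It is therefore at least $\frac12\Lambda(1-\varepsilon)nL-o_P(nL)$. This proves (10). $\square$

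### 6.4 Proof of Theorem 2

Suppose that $Y_a$ is a fixed function of the observations in $(a\ell,a\ell+2\ell]$. Then, uniformly in $\ell$,
$$\mathbb E\Big|\sum_{a=1}^t(Y_a-\mathbb EY_a)\Big|\le Ct^{3/4}\|Y_1\|_2 .\tag{12}$$
Indeed, truncate at $t^{1/4}\|Y_1\|_2$. The large parts contribute at most $2t^{3/4}\|Y_1\|_2$. By (A1), the sum of the bounded parts has variance at most $Ct^{3/2}\|Y_1\|_2^2$.

**Upper bound.** Let $N=2^j$ and $N/2<n\le N$. Apply (8) with $k=n$ and $\lambda=(1+\varepsilon)\log j$, enlarging the double sum to all windows associated with $N$.

By Lemma 9, the terms with $m>N/j^8$ have total mean at most $CNj^{-1-\varepsilon}\log j$. The terms with $m\le N/j^8$ have total mean $O(N)$. By (6) and (12), the expected absolute deviation of their sum from its mean is at most
$$C\sum_{m\le N/j^8}(N/m)^{3/4}m\le CNj^{-2}.$$
By the Borel–Cantelli lemma, the double sum is $O(N)$ almost surely. Since $\log j\sim\log\log n$, letting $r\to\infty$ and $\varepsilon\to0$ gives the upper bound.

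**Lower bound.** Fix $0<\varepsilon<1/2$. Put $\ell=\ell_j=\lfloor(1+\varepsilon)^j\rfloor$ and $D_a=((a-1)\ell,a\ell]$. Let $M^+(D_a)$ be the maximum of $G$ over all partitions of $D_a$.

For $\ell_j^2\le n<\ell_{j+1}^2$, concatenate maximizing partitions of $D_1,\dots,D_\ell$ and the non-empty blocks $D_a\cap(0,n]$, $a>\ell$. For large $j$ this gives
$$M_{n,n-1}\ge\sum_{a\le\ell}M^+(D_a)-\sum_{a\le3\ell}G^*(D_a\cup D_{a+1}).$$
By (10) and (2), the right side has mean at least $(\Lambda/2-o(1))\ell^2L_\ell$. By (9) and (12), its expected absolute deviation is at most $C\ell^{7/4}\log\ell$. So the deviation is $o(\ell^2)$ almost surely. The lower limit is thus at least $\Lambda/(2(1+\varepsilon)^2)$, and we let $\varepsilon\to0$. $\square$

### 6.5 Proof of Theorem 3

Here $\|\cdot\|$ is the norm of $L^2(F)$. Suppose that the observations are independent, with density $1+a$ on $I$ and $1+b$ on $J$, where $|a|,|b|\le1$. The variance formula for two-sample $U$-statistics gives
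$$\mathbb EG(I,J)=|I||J|\langle g;a,b\rangle,\qquad\operatorname{Var}G(I,J)\le C|I||J|\big(1+|I|\|a\|^2+|J|\|b\|^2\big).\tag{13}$$
If $\gamma_n\to\infty$, the true partition therefore has $G=n\gamma_n^2(\Delta+o_P(1))$ under $\mathbb P_1$. By Theorem 1, the critical value is $(\Lambda/2+o(1))nL_k$ if $k\to\infty$, and $O(n)$ if $k$ is fixed. This proves (ii) and the last assertion.

For (i), we show that a maximizing partition has only very short blocks near any given point. The sample can then be cut and shuffled with an effect much smaller than the fluctuations of the statistic. After shuffling, the alternative is indistinguishable from the null hypothesis.

Put
$$L=L_k,\qquad\vartheta=e^{-L^2},\qquad w=\lceil\vartheta n\rceil,\qquad M^+=M^+_{n,k}.$$
For every $c>0$ we have $k^{-c}=o(\vartheta)$. Call an event *rare* if its $\mathbb P_0$-probability is $O(e^{-cL})$, with constants depending only on $h$ and $F$. In Steps 1–5, the sample $X$ has law $\mathbb P_0$ and $k$ is large. These steps apply equally to $-g$.

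**Step 1.** *Outside a rare event, every partition of $(0,n]$ with at most $k+k^{1/4}$ cuts has $G\le M^++w$.*

A partition with more than $k$ cuts has four consecutive blocks of total length at most $8n/k$. Merge the middle two. This replaces three links by two. So $G$ changes by at most $5\max_{\mathcal W_m}G^*$, where $16n/k\le m<32n/k$.

At most $k^{1/4}$ mergers are needed. By (7), their total cost is bounded by a variable of mean at most $Cnk^{-1/4}$. Markov's inequality completes the step.

**Step 2.** *Outside a rare event, every interval $I\subset(0,n]$ with $|I|\ge w$ has a partition with at most $k^{1/4}$ cuts and $G\ge\Lambda|I|L/3$.*

Take consecutive cells $D_a$ of length $\ell=\lceil nk^{-1/10}\rceil=o(w)$. Let $Y_a$ be the maximum of $G$ over partitions of $D_a$ with at most $k^{1/10}$ cuts, minus $G^*(D_a\cup D_{a+1})$. By (2), (9) and (10),
$$\mathbb EY_a\ge(\Lambda/2-o(1))\ell L,\qquad\|Y_a\|_2\le C\ell\log k .$$
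The $Y_a$ are 1-dependent. Apply Kolmogorov's inequality to odd and even indices separately. Outside a rare event, all partial sums of $Y_a-\mathbb EY_a$ with $a\le n/\ell$ are at most $w$ in absolute value. By (2), the same holds for $\max_{a\le n/\ell}G^*(D_a\cup D_{a+1})$.

Now use the maximizing partitions in the cells contained in $I$, and single blocks for the incomplete cells at its ends. There are $O(k^{1/5})$ cuts, and
$$G\ge(\Lambda/2-o(1))(|I|-2\ell)L-3w\ge\Lambda|I|L/3 .$$

**Step 3.** *For each $0\le t\le n$, the following holds outside a rare event, with bounds uniform in $t$. In every partition attaining $M^+$, all blocks meeting $(t-2w,t+2w]$ are shorter than $w$.*

Assume the conclusions of Steps 1 and 2, and suppose that such a block $I$ has $|I|\ge w$. Starting from $I$, move to a neighbour that is more than twice as long, for as long as there is one. We stop at a block $I'$ whose neighbours have length at most $2|I'|$. The blocks passed on the way have total length less than $|I'|$. So $I$, $I'$ and the neighbours of $I'$ lie in a window $D$ with $2w\le|D|<20|I'|$.

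Subdivide $I'$ as in Step 2. This increases $G$ by at least $\Lambda|I'|L/3-4G^*(D)$. By Step 1, the increase is at most $w$. Hence
$$G^*(D)\ge\Lambda|I'|L/16\ge\Lambda|D|L/320 .$$
For a given window, this event is rare by (3), applied with $\lambda=\Lambda L/(640C_0|g|_p)$, and Markov's inequality. Only $O(L^2)$ windows of length at least $2w$ meet $(t-2w,t+2w]$. The claim follows.

**Step 4: shuffling.** Put $B=\lceil L^3\rceil$ and $\ell=\lfloor n/B\rfloor$. Cut $(0,B\ell]$ into $B$ pieces of length $\ell$. Let $X^\varsigma$ be the sample obtained by rearranging the pieces according to a permutation $\varsigma$, leaving the last $n-B\ell$ observations in place. We claim that, for some $c_*>0$ depending only on $h$ and $F$, and uniformly in $\varsigma$,
$$\mathbb P_0\big(|M_{n,k}(X)-M_{n,k}(X^\varsigma)|>\sqrt\vartheta\,n\big)\le Ce^{-c_*L}.\tag{14}$$

Apply Step 3 at $t=0,\ell,\dots,B\ell$. The union of these rare events is rare. Take a partition attaining $M^+(X)$, add cuts at the ends of the pieces, and move each piece together with its cuts. The resulting partition for $X^\varsigma$ has at most $k+B$ cuts.

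By (S), only pairs that straddle the end of a piece are lost or gained. The change in $G$ is therefore bounded by a sum of $O(B)$ variables $G^*((t-2w,t+2w]\cap(0,n])$, computed from $X$ or $X^\varsigma$. This sum has mean at most $CBw$.

Markov's inequality and Step 1 give $M^+(X^\varsigma)\ge M^+(X)-\sqrt\vartheta\,n$ outside a rare event. Exchanging $X$ and $X^\varsigma$, and repeating the argument for $-g$, proves (14).

**Step 5: anti-concentration.** We claim that
$$\sup_z\mathbb P_0\big(|M_{n,k}-z|\le\sqrt\vartheta\,n\big)\longrightarrow0.\tag{15}$$
It suffices to prove this for $M^+$, since $M_{n,k}$ is the larger of $M^+$ and its analogue for $-g$.

Put $b=\lceil\exp(L^{3/2})\rceil$ and $m=2\lfloor n/(2b)\rfloor$. Take disjoint intervals $D_1,\dots,D_b\subset(0,n]$ of length $m$. Choose bounded centered $\psi,\psi'$ of norm at most one with $\langle g;\psi,\psi'\rangle>0$, and put $\eta=(L^{5/4}/m)^{1/2}$.

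Pick $D$ uniformly among the $D_a$, independently of $X$. Define $\widetilde X$ by redrawing the observations in $D$ independently, with density $1+\eta\psi$ on the left half $D^-$ and $1+\eta\psi'$ on the right half $D^+$. The density of $\widetilde X$ is an average of $b$ likelihood ratios. Under $\mathbb P_0$ these are independent, with second moments at most $\exp(L^{5/4})=o(b)$. So the laws of $\widetilde X$ and $X$ are at total variation distance $o(1)$.

Take a partition attaining $M^+(X)$. Remove its cuts inside $D$, add cuts at the ends and the middle of $D$, and evaluate the result on $\widetilde X$. By (S), the change in $G$ has the following parts.

- We gain the central link. By (13), it is at least $cmL^{5/4}$ with probability tending to one.
- We lose the value of the old trace on $D$. It is $O_P(mL)$ by Theorem 1(i).
- We lose the old pairs straddling an end of $D$. They contribute $O_P(w)$ by Step 3 and (2).
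- We gain at most two links joining a half of $D$ to an adjacent block, which is shorter than $w$ with probability tending to one. By (2), under $\mathbb P_0$ the largest such link over all $b$ positions is $O_P(b\sqrt{wm}+bn^{1-c})=o_P(m)$. By the total variation bound, the same holds for $\widetilde X$.

The new partition has at most $k+3$ cuts, and the conclusion of Step 1 also transfers to $\widetilde X$. Hence $M^+(\widetilde X)\ge M^+(X)+m$ with probability tending to one. Uniformly in $z$,
$$\mathbb P_0(M^+\le z+m)\le\mathbb P(M^+(\widetilde X)\le z+m)+o(1)\le\mathbb P_0(M^+\le z)+o(1).$$
Since $\sqrt\vartheta\,n=o(m)$, (15) follows.

**Step 6: conclusion.** Take $\kappa=c_*/2$. Write $1+a_i$ for the density of $X_i$ under $\mathbb P_1$, so that $\|a_i\|\le\bar a:=(\kappa L/n)^{1/2}$. Then
$$\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=\prod_i(1+\|a_i\|^2)\le e^{\kappa L}.$$
By the Cauchy–Schwarz inequality, the event in (14) has $\mathbb P_1$-probability $o(1)$, uniformly in $\varsigma$.

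Let $B,\ell$ be as in Step 4. Let $\mathbb Q$ be the law of $X^\varsigma$ when $X$ has law $\mathbb P_1$ and $\varsigma$ is an independent uniform permutation. Expanding the square of the mixture density and using $1+y\le e^y$, we get
$$\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2\le e^{B\bar a^2}\,\mathbb Ee^{f(\varsigma)},$$
where
$$f(\varsigma)=\sum_{j=1}^BK_{j,\varsigma(j)},\qquad K_{j,j'}=\sum_{i=1}^\ell\int a_{(j-1)\ell+i}\,a_{(j'-1)\ell+i}\,dF .$$
We have $|K_{j,j'}|\le\kappa L/B$. Revealing $\varsigma(1),\varsigma(2),\dots$ in turn gives martingale differences bounded by $4\kappa L/B$. By (R3),
$$\mathbb Ee^{f-\mathbb Ef}\le e^{8\kappa^2L^2/B}\to1 .$$

Next, $\mathbb Ef=B^{-1}\sum_{i=1}^\ell\|A_i\|^2$, where $A_i=\sum_{j=1}^Ba_{(j-1)\ell+i}$. At most $\nu$ pieces contain a change, so $\|A_i-A_{i'}\|\le2\nu\bar a$. The condition $\sum d_l\psi_l=0$ gives $\|\sum_iA_i\|\le(B+\nu+1)\bar a\le\ell\bar a$. Thus $\|A_i\|\le(2\nu+1)\bar a$, and
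$$\mathbb Ef\le(2\nu+1)^2\kappa L/B^2\to0 .$$

It follows that $\mathbb Q$ and $\mathbb P_0$ are at total variation distance $o(1)$. Therefore, uniformly in $z$,
$$\mathbb P_0(M_{n,k}\le z-\sqrt\vartheta\,n)-o(1)\le\mathbb P_1(M_{n,k}\le z)\le\mathbb P_0(M_{n,k}\le z+\sqrt\vartheta\,n)+o(1).$$
Together with (15), this proves (i). $\square$

### 6.6 Proof of Corollary 4

Given $\pi\in\mathcal P_{n,k}$, add the missing cuts after $n-1,n-2,\dots$ until there are exactly $k$. This affects only pairs with an index in $E=(n-k,n]$. By (S), the change in $G$ is at most $4G^*((0,n],E)$ plus twice the maximum of $|G|$ over partitions of $E$. By (2) and (9),
$$\mathbb E|M_{n,k}-M^=_{n,k}|\le C\big(\sqrt{nk}+n^{1-c}+k\log(2k)\big)\le Cn^{1-c'}$$
for some $c'>0$. This proves the first assertion.

It also gives $\mathbb P_0(|M_{n,k}-M^=_{n,k}|>\sqrt\vartheta\,n)\le n^{-c'/2}$ for large $n$. If $\gamma_n^2=O(L_k)$, the Cauchy–Schwarz inequality shows that this event has $\mathbb P_1$-probability $o(1)$. The remaining assertions follow from (15) and the proof of Theorem 3. $\square$
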